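# A SHORT PROOF OF PROVABLE CONTROL FOR UNKNOWN LINEAR DYNAMICAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Arora et al. (2018) showed that an unknown symmetric linear dynamical system can be controlled near-optimally for $T$ steps after a number of rollouts polylogarithmic in $T$. Their analysis imports a representation theorem for spectral filters, which in turn rests on Zolotarev's theory of rational approximation. We give a short proof that uses neither result. The representation follows from one power series and Markov's inequality for polynomials, and the control guarantee follows from the triangle inequality. The argument also removes the assumption that the output cost is positive definite, and lowers the sample complexity. The original statement needs a few corrections, which we justify by counterexamples.

## 1 INTRODUCTION

A linear dynamical system (LDS) with eigenvalues near the unit circle remembers its inputs for a long time. Learning it one lag at a time therefore takes a number of experiments that grows with the planning horizon.

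For symmetric systems, Arora et al. (2018) avoid this cost. Their algorithm probes the system with a few fixed signals, the *wave filters* of Hazan et al. (2017), and then solves a convex program. The algorithm is simple, but its analysis is spread over three papers: a bound on the spectrum of Hankel matrices (Beckermann & Townsend, 2017), a representation theorem derived from that bound (Hazan et al., 2017), and a perturbation analysis of the control problem.

This paper replaces the whole chain. Beyond basic linear algebra and probability, the error analysis quotes only Markov's inequality for the derivative of a polynomial. A weaker form of that inequality would suffice, and we include its two-line proof.

### 1.1 OUR RESULTS

The formal statement is in Section 2. In outline, it reads as follows.

**Theorem 1.1** (Control from few rollouts; informal). *Consider an unknown symmetric LDS with Gaussian observation noise and convex quadratic costs. With high probability, the wave-filtering algorithm finds controls whose average cost over $T$ steps is within $\varepsilon$ of optimal. The number of rollouts is polynomial in $\log T$, $1/\varepsilon$ and the scale parameters of the problem. The running time is polynomial in these and $T$.*

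Table 1 shows what changes at each step of the proof.

| Step | Original proof | This proof |
|---|---|---|
| Decay of the Hankel spectrum | Zolotarev numbers (imported) | The series (6) |
| Representing the system | Theorem 3b of Hazan et al. (imported), applied to an enlarged system | Markov's inequality |
| Estimation | $T+1$ tail bounds and a union bound | One tail bound |
| Control | Expand the cost, then bound true and predicted outputs using $Q\succcurlyeq\lambda I$ | Triangle inequality |

Table 1: The ingredients of the two proofs.

### 1.2 RELATED WORK

**Spectral filtering.** The filters and the integral formula (5) are due to Hazan et al. (2017). So is the plan of turning an average approximation bound into a uniform one by bounding a derivative. They already obtain $O(\log T\log(T/\varepsilon))$ filters for online prediction. Alternating signs to handle negative eigenvalues is suggested in a footnote of that paper and developed by Agarwal et al. (2023).

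**Control with spectral filters.** The algorithm, the theorem and the division into a learning lemma and a robustness lemma come from Arora et al. (2018). Recent work on online control (Brahmbhatt et al., 2025) and prediction (Ran-Milo et al., 2026) continues to build on the Hankel spectral bound, either directly or through Hazan et al. (2017).

**Low-rank approximation of exponentials.** Beckermann & Townsend (2017) prove spectral decay for all positive semidefinite Hankel matrices. Approximating exponentials on geometrically growing intervals is the idea behind the fast Laplace transforms of Rokhlin (1988) and Strain (1992), and we borrow it. The closest argument to our decay estimate is that of Kapralov et al. (2025). They group decay rates into dyadic buckets, truncate and Taylor-expand each bucket, and sparsify onto Chebyshev nodes, obtaining an approximation that is itself Hankel. We need less. Grouping the *lags* and expanding about the right end of each group gives one estimate for all decay rates.

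**Standard tools.** Using Markov's inequality to compare $L^2$ and uniform norms is the classical route to Nikolskii-type inequalities; see Borwein & Erdélyi (1995) for background. Our Gaussian tail estimate is also standard, and sharper ones appear in Hsu et al. (2012).

## 2 STATEMENT OF MAIN THEOREM

Fix a horizon $T\ge2$ and an input budget $L>0$. Vector norms are Euclidean.

**Definition 2.1** (Symmetric LDS). *A symmetric LDS maps inputs $x_t\in\mathbb R^n$ to outputs $y_t\in\mathbb R^m$ by*
$$h_{t+1}=Ah_t+Bx_t,\qquad y_t=Ch_t+Dx_t+\eta_t,$$
*where $A=A^\top$ and $\|A\|_{\rm op}\le1$. Every rollout starts from the same state $h_1$ and has fresh i.i.d. noise $\eta_t\sim\mathcal N(0,\Sigma)$. Given $Q,R\succcurlyeq0$, the cost and the feasible set are*
$$J(x)=\mathbb E\Big[\frac1T\sum_{t=1}^T\big(y_t^\top Qy_t+x_t^\top Rx_t\big)\Big],\qquad \mathcal K=\{x_{1:T}:\ \|x_t\|\le1\ \forall t,\ \ \|x_{1:T}\|\le L\}.$$

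We index a filter $v\in\mathbb R^T$ by lags $i=0,\dots,T-1$, and write $v^-_i=(-1)^iv_i$.

**Definition 2.2** (Filter matrix). *For $1\le k\le T$, let $\phi_1,\dots,\phi_k$ be the top $k$ orthonormal eigenvectors of*
$$Z=\Big(\frac{2}{(i+j)^3-(i+j)}\Big)_{i,j=1}^T.$$
*The* plain *filters are $\phi_1,\dots,\phi_k$. The* two-sided *filters are an orthonormal basis of the span of $\phi_1,\phi_1^-,\dots,\phi_k,\phi_k^-$. In either case, $V$ is the span of the filters, and $\Phi$ is obtained by stacking the blocks $v^\top\otimes I_n$ over the filters $v$. Thus $\Phi$ has at most $2nk$ rows, and they are orthonormal.*

Write $X_t=[x_t;x_{t-1};\dots;x_{t-T+1}]$, with $x_i=0$ for $i\le0$.

> **Algorithm 1** (Arora et al., 2018). *Input:* rollout access to the system, $Q$, $R$, $\Phi$, and an integer $S\ge1$.
>
> 1. Average $S$ rollouts with zero input, and call the result $\hat z_1,\dots,\hat z_T$.
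> 2. For each row $j$ of $\Phi$, average $y_T$ over $S$ rollouts with input $X_T=\Phi^\top e_j$. Subtract $\hat z_T$ to obtain column $j$ of $\hat M$.
> 3. With $\hat y_t(x)=\hat z_t+\hat M\Phi X_t$, return a minimizer $\hat x\in\mathcal K$ of the convex quadratic
> $$\frac1T\sum_{t=1}^T\big(\hat y_t(x)^\top Q\hat y_t(x)+x_t^\top Rx_t\big).\tag{1}$$

The probes in step 2 are unit vectors, so they satisfy $\|x_t\|\le1$.

**Theorem 2.3** (Control from few rollouts). *Consider a symmetric LDS with $\|B\|_F,\|C\|_F,\|D\|_F,\|Q\|_{\rm op}\le\rho$ and $\min_{\mathcal K}J\le\operatorname{Tr}(Q\Sigma)+c$. Given $\varepsilon>0$ and $\delta\in(0,1)$, put*
$$\tau=\frac{\varepsilon}{12\sqrt{\rho(c+\varepsilon)}},\qquad r=\Big\lceil\log_2\Big(2+\frac{32(\rho+\rho^2)T^7}{\tau}\Big)\Big\rceil.$$
*Run Algorithm 1 with two-sided filters, or with plain filters if $A\succcurlyeq0$, where*
$$k\ge\min\{T,\ 1+r\lceil\log_2T\rceil\},\qquad S\ge\frac{8(1+4nkL^2)\operatorname{Tr}(\Sigma)\ln(2/\delta)}{\tau^2}.\tag{2}$$
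*Then, with probability at least $1-\delta$,*
$$J(\hat x)\le\min_{x\in\mathcal K}J(x)+\varepsilon.$$
*The algorithm uses at most $(2nk+1)S$ rollouts. It suffices to minimize (1) to additive accuracy $4\rho\tau^2$, and the algorithm then runs in polynomial time.*

We now compare this with Theorem 2.4 of Arora et al. (2018). That theorem assumes in addition that $Q\succcurlyeq\lambda I$, so that $\lambda\le\rho$, and asks for
$$k=\Omega\Big(\log^2T\,\log\frac{n\rho k}{\lambda\varepsilon}\Big),\qquad S=\Omega\Big(\frac{L^2\rho^2nkc\operatorname{Tr}(\Sigma)\ln(T/\delta)}{\lambda\varepsilon^2}\Big).\tag{3}$$
Logarithms in asymptotic bounds are read as at least $1$.

- **Negative eigenvalues.** For $A\succcurlyeq0$ we analyze the original algorithm unchanged. The original statement also allows negative eigenvalues with plain filters, although the result it imports assumes $A\succcurlyeq0$. That case is false (Example A.1), and two-sided filters repair it.

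- **Number of filters.** The condition on $k$ in (3) omits $c$, which cannot be omitted in general (Example A.2). The original proof actually takes $k=\Omega(\log^2T\log(nu))$ with $u=\rho^2\sqrt{c/\lambda}/\varepsilon$. For $\varepsilon\le\min(1,c)$ we have $r=O(\log T+\log u)$, so that choice satisfies (2). So does the printed choice, when $\lambda,\varepsilon\le1\le\rho$ and $c\le\operatorname{poly}(T,\rho,1/\varepsilon)$.

- **Number of rollouts.** When $\varepsilon\le c$ and $nkL^2\ge1$, the bound on $S$ in (2) improves on (3) by a factor of order $\rho/\lambda$, and replaces $\ln(T/\delta)$ by $\ln(2/\delta)$. The original proof uses $nkL^2\ge1$ and takes $\varepsilon$ small in terms of $c$. Without such restrictions (3) is insufficient (Example A.3), while (2) remains valid.

- **Complexity.** Polynomial time allows polynomial dependence on $T$, as in Table 1 of the original paper, since the output has $T$ entries. The dependence on $\rho$ and $c$ is polynomial, as in (3).

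## 3 PROOF OF MAIN THEOREM

Let $\bar y_t(x)=\mathbb E\,y_t$ be the mean output under input $x$. The theorem follows from two lemmas, whose proofs occupy Subsections 3.1 and 3.2.

**Lemma 3.1** (Learning the dynamics). *Under the hypotheses of Theorem 2.3, with probability at least $1-\delta$,*
$$\Big(\frac1T\sum_{t=1}^T\|\hat y_t(x)-\bar y_t(x)\|^2\Big)^{1/2}\le2\tau\qquad\text{for all }x\in\mathcal K.\tag{4}$$

**Lemma 3.2** (Robustness of control). *Assume (4), and let $\gamma=2\tau\sqrt\rho$. If $\hat x\in\mathcal K$ minimizes (1) to within $\gamma^2$, then*
$$J(\hat x)-\min_{\mathcal K}J\le(\sqrt c+3\gamma)^2-c.$$

*Proof of Theorem 2.3.* We have $3\gamma=\varepsilon/(2\sqrt{c+\varepsilon})\le\sqrt{c+\varepsilon}-\sqrt c$, so the two lemmas give the cost bound. The number of rollouts is read off the algorithm.

For the running time we count arithmetic operations, with the filters precomputed. The set $\mathcal K\subset\mathbb R^{nT}$ lies between two centered balls whose radii have ratio at most $\sqrt T$. If $\Lambda$ bounds (1) on $\mathcal K$, the ellipsoid method finds a feasible $\gamma^2$-minimizer in $O((nT)^2\log(T+T\Lambda/\gamma^2))$ iterations of polynomial cost (Bubeck, 2015, Section 2.2). On the event (4), $\Lambda$ can be taken polynomial in $T,\rho,\|R\|_{\rm op},c,\varepsilon$. □

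### 3.1 LEARNING THE DYNAMICS

Unrolling the recurrence gives
$$\bar y_t(x)=z_t+GX_t,\qquad z_t=CA^{t-1}h_1,\qquad G=[\,D\quad CB\quad CAB\quad\cdots\quad CA^{T-2}B\,].$$
We first show that the system barely responds to inputs orthogonal to the filters.

**Theorem 3.3.** *Under the hypotheses of Theorem 2.3, $\ \|G(I-\Phi^\top\Phi)\|_F\le32(\rho+\rho^2)\,T^6\,2^{-r}$.*

*Proof.* If $k=T$ the left side is zero, so assume $k<T$. For $v\in\mathbb R^T$ let $p_v(\alpha)=\sum_{i=0}^{T-1}v_i\alpha^i$. Since $Z_{ij}=\int_0^1(1-\alpha)^2\alpha^{i+j-2}\,d\alpha$,
$$v^\top Zv=\int_0^1(1-\alpha)^2p_v(\alpha)^2\,d\alpha.\tag{5}$$

*Step 1: the eigenvalue $\sigma_{k+1}$ of $Z$ is small.* Split the positive lags into blocks $b/2\le i<b$, for $b=2,4,\dots,2^{\lceil\log_2T\rceil}$. Let $U$ consist of the vectors that are arbitrary at lag $0$ and are polynomials in $i$ of degree less than $r$ on each block. Then $\dim U\le1+r\lceil\log_2T\rceil\le k$.

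Fix $\alpha\in(0,1]$ and a block, and put $s=b\ln(1/\alpha)\ge0$. Then
$$\alpha^i=e^{-s}e^{s(1-i/b)}=\sum_{\ell\ge0}\frac{e^{-s}s^\ell}{\ell!}\Big(1-\frac ib\Big)^\ell.\tag{6}$$
The coefficients $e^{-s}s^\ell/\ell!$ are nonnegative and sum to $1$, and $0<1-i/b\le\frac12$ on the block. So the terms with $\ell\ge r$ contribute at most $2^{-r}$. Hence $(\alpha^i)_{i<T}$ lies within distance $\sqrt T\,2^{-r}$ of $U$, and every unit vector $v\perp U$ has $|p_v(\alpha)|\le\sqrt T\,2^{-r}$. By (5) and the min-max principle,
$$\sigma_{k+1}\le T4^{-r}/3.$$

*Step 2: for a unit vector $v\perp V$, both $p_v$ and $p_v'$ are small.* Let $H=\max_{[0,1]}|p_v|$. Markov's inequality states that $\max_{[0,1]}|p'|\le2N^2\max_{[0,1]}|p|$ for every polynomial $p$ of degree at most $N$ (Borwein & Erdélyi, 1995, Chapter 5). Thus $|p_v'|\le2T^2H$ on $[0,1]$, and $|p_v|\ge H/2$ on some subinterval of length $w=1/(4T^2)$. The integral of $(1-\alpha)^2$ over this subinterval is at least $w^3/3$. Since $v\perp\phi_1,\dots,\phi_k$, formula (5) gives
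$$\frac{H^2}{4}\cdot\frac{w^3}{3}\le v^\top Zv\le\sigma_{k+1}\le\frac{T4^{-r}}3,$$
so $H\le16T^{7/2}2^{-r}$. Therefore
$$|p_v|,\ |p_v'|\ \le\ \beta:=32\,T^{11/2}\,2^{-r}\qquad\text{on }[0,1].$$
With two-sided filters we also have $v^-\perp V$. Since $p_{v^-}(\alpha)=p_v(-\alpha)$, the same bounds then hold on $[-1,1]$.

*Step 3: the response to $v$ is small.* By the definition of $G$,
$$G(v\otimes I_n)=p_v(0)D+C\,q(A)\,B,\qquad\text{where } q(\alpha)=\frac{p_v(\alpha)-p_v(0)}{\alpha}\text{ is a polynomial.}$$
By the mean value theorem, $|q|\le\beta$ on the spectrum of the symmetric matrix $A$. Hence $\|G(v\otimes I_n)\|_F\le(\rho+\rho^2)\beta$. Summing the squares over an orthonormal basis of $V^\perp$ gives $\|G(I-\Phi^\top\Phi)\|_F^2\le T(\rho+\rho^2)^2\beta^2$. □

*Remark.* The sharp form of Markov's inequality is only a convenience. Write $p_v(\frac{1+\cos\theta}2)=\sum_{j<T}a_j\cos j\theta$, whose Fourier coefficients satisfy $|a_j|\le2H$. Differentiating and using $|\sin j\theta|\le j|\sin\theta|$ gives $|p_v'|\le4H\sum_{j<T}j^2\le2T^3H$. Using this bound changes only the exponent of $T$ in the definition of $r$.

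*Proof of Lemma 3.1.* Put $\xi_t=\hat z_t-z_t$ and $\Delta=\hat M-G\Phi^\top$. Then
$$\hat y_t(x)-\bar y_t(x)=-G(I-\Phi^\top\Phi)X_t+(\xi_t+\Delta\Phi X_t).$$
Since $\|X_t\|\le\sqrt T$, Theorem 3.3 and the choice of $r$ bound the norm of the first term by $\tau$. Since $\|\Phi X_t\|\le L$, the mean square over $t$ of the second term is at most $2W$, where
$$W=\frac1T\sum_{t=1}^T\|\xi_t\|^2+L^2\|\Delta\|_F^2$$
does not depend on $x$. It remains to show that $2W\le\tau^2$ with probability at least $1-\delta$.

The vectors $\xi_t$ and the columns of $\Delta$ are jointly Gaussian and centered, with covariances $\Sigma/S$ and $2\Sigma/S$ respectively. So $\mathbb EW\le(1+4nkL^2)\operatorname{Tr}(\Sigma)/S$. If $\Sigma=0$ we are done. Otherwise, $W$ is the squared norm of a centered Gaussian vector, so $W/\mathbb EW$ is a convex combination of squares of standard normals $\zeta_j$. Jensen's inequality gives
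$$\mathbb E\,e^{W/(4\mathbb EW)}\le\mathbb E\,e^{\zeta_1^2/4}=\sqrt2.$$
Hence, with probability at least $1-\delta$, we have $2W\le8\ln(2/\delta)\,\mathbb EW\le\tau^2$, by (2). □

### 3.2 ROBUSTNESS OF CONTROL

After the constant due to noise is subtracted, the cost is a squared norm. We therefore compare square roots of costs.

*Proof of Lemma 3.2.* Let
$$F(x)=\frac1{\sqrt T}\Big\|\big(Q^{1/2}\bar y_t(x),\ R^{1/2}x_t\big)_{t\le T}\Big\|,$$
and define $\hat F$ in the same way with $\hat y_t$ in place of $\bar y_t$. Then $J=F^2+\operatorname{Tr}(Q\Sigma)$, and $\hat F^2$ is the objective (1). By (4) and the triangle inequality, $|F-\hat F|\le\gamma$ on $\mathcal K$. If $x^*$ minimizes $J$ on $\mathcal K$, then
$$F(\hat x)\le\hat F(\hat x)+\gamma\le\hat F(x^*)+2\gamma\le F(x^*)+3\gamma.$$
Squaring and using $F(x^*)\le\sqrt c$ gives $J(\hat x)-J(x^*)\le6\gamma\sqrt c+9\gamma^2$. □

## 4 CONCLUSION

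The guarantee for wave-filtering control has an elementary proof. Every sequence $(\alpha^i)$ with $\alpha\in[0,1]$ is close to a low-degree polynomial on each dyadic block of lags, and this is why a few filters capture the system. The square root of the cost is Lipschitz in the predicted outputs, so an accurate model yields near-optimal controls with no lower bound on $Q$.

## A WHY THE CORRECTIONS TO THE ORIGINAL STATEMENT ARE NEEDED

This appendix supports the comparison in Section 2. The proof of Theorem 2.3 does not depend on it.

All examples have $n=m=1$, $R=0$ and plain filters. Write $g=G^\top$ for the impulse response, and $\hat g=\Phi^\top\Phi g$ for its projection onto $V$. The true mean output is $z+g*x$, where $(g*x)_t=\sum_{i<t}g_ix_{t-i}$. When $\Sigma=0$, the algorithm predicts $z+\hat g*x$. By Perron's theorem, we may take all entries of $\phi_1$ to be positive.

Any $z\in\mathbb R^T$ can occur as the zero-input response. To arrange this, append $T$ states with distinct eigenvalues in $(0,1)$, no input, and output weights $T^{-1/2}$, and solve a Vandermonde system for $h_1$. This adds $1$ to $\|C\|_F^2$ and leaves $g$ unchanged.

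The first two examples have $\Sigma=0$, $Q=L=\lambda=1$ and $\rho=2$.

**Example A.1** (Plain filters fail at a negative eigenvalue). *For every $1\le k\le T/6$, there is a symmetric LDS with $c=T$ on which the excess cost is at least $T/800$.*

With $\varepsilon=1$ and $T$ large, this rules out any polylogarithmic choice of $k$.

*Proof.* Take $A=C=-1$ and $B=D=1$, so that $g_i=(-1)^i$. All minors of $Z$ are positive: by the integral formula for $Z$ and the continuous Cauchy–Binet identity, each is a weighted integral of a product of two positive generalized Vandermonde determinants. For a matrix with positive minors, the Gantmacher–Krein theorem says that a nonzero combination of the top $k$ eigenvectors has at most $k-1$ sign changes (Pinkus, 2010, Theorem 5.3). So $g_i\hat g_i>0$ for at most $(T+k)/2$ lags, and
$$\|\hat g\|^2=\langle g,\hat g\rangle\le\|\hat g\|\sqrt{(T+k)/2},\qquad\text{whence}\qquad\|\hat g\|^2\le7T/12.$$

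Let $x^0_t=(-1)^{t-1}/\sqrt T$, $a=g*x^0$ and $\hat a=\hat g*x^0$. Then $a_t^2=t^2/T$ and $\hat a_t^2\le7t/12$, so
$$\|a\|^2>T(T+1)/3,\qquad\|\hat a\|^2<\tfrac78\|a\|^2.$$
An arbitrarily small change in $D$ preserves these strict inequalities and ensures $\hat g_0\ne0$, because $\phi_1$ is nonzero at lag $0$.

Now set $z=-\hat a$. Then $x^0$ is the unique zero of (1), so the algorithm returns it. The zero input has cost $\|\hat a\|^2/T\le T$, so $c=T$ is admissible. Finally, $\theta=\langle a,\hat a\rangle/\|a\|^2$ satisfies $|\theta|<\sqrt{7/8}$. Hence $\theta x^0\in\mathcal K$, and
$$J(x^0)-J(\theta x^0)=(1-\theta)^2\|a\|^2/T>T/800.\qquad\square$$

**Example A.2** (The number of filters must depend on $c$). *For fixed $k<T$, the excess cost is unbounded as $h_1$ varies, even with $A\succcurlyeq0$.*

*Proof.* The vectors $(\alpha^i)_{i<T}$ with $\alpha\in[0,1]$ span $\mathbb R^T$, so one of them, $g$, lies outside $V$. It is realized by $A=C=\alpha$ and $B=D=1$. Since $\langle g,\phi_1\rangle>0$, we have $0<\|\hat g\|<\|g\|$.

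Take $z=(0,\dots,0,-s)$ and let $s\to\infty$. Uniformly on $\mathcal K$,
$$TJ(x)=s^2-2s\langle g,X_T\rangle+O(1),$$
and the objective (1) has the same form with $\hat g$ in place of $g$. So the algorithm's $X_T$ tends to $\hat g/\|\hat g\|$, and its excess cost is $\frac{2s}T\big(\|g\|-\|\hat g\|+o(1)\big)\to\infty$. □

**Example A.3** (Small $c$ or small $L$). *The bound on $S$ in (3) can fail when $c\ll\varepsilon$, and also when $nkL^2\ll1$.*

*Proof.* Take $T=k=2$, $A=B=C=0$, $D=Q=\lambda=\rho$, $\Sigma=S=1$, $\delta=\frac12$ and $L\le1$. The excess cost of $x$ is $\rho^3\|x\|^2/2$, and every $c>0$ is admissible. The predicted output is $\hat z+\Gamma x$, where $\hat z\sim\mathcal N(0,I)$, the matrix $\Gamma$ is almost surely invertible, and the law of $(\hat z,\Gamma-\rho I)$ does not depend on $\rho$, $L$ or $c$. A minimizer of (1) either has norm $L$ or solves $\Gamma x=-\hat z$. Therefore
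$$\|\hat x\|\ge\min\{L,\ \|\hat z\|/\|\Gamma\|_{\rm op}\}.$$

First let $\rho=L=1$. Then $\hat x\ne0$ almost surely, so the excess cost exceeds some fixed $\varepsilon>0$ with probability greater than $\frac12$. Yet (3) permits $S=1$ once $c$ is small enough.

Next let $c=1$, $\varepsilon=\frac14$ and $L=\rho^{-3/2}$, with $\rho\to\infty$. The bound on $S$ in (3) is of order $\rho^{-2}$, so it again permits $S=1$. With probability tending to $1$ we have $\|\hat x\|=L$, and the excess cost is then $\frac12>\varepsilon$. □
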